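# GLOBAL RECOVERY BY COMPATIBILITY TRAINING UNDER MODEL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compatibility training fits observations while penalizing the smallest residual over a family of candidate equations. Its existing recovery theorem is local: for a regular finite-dimensional family, positive curvature makes the true solution the unique minimizer on a ball of unspecified radius. We prove global recovery. For convex families of any dimension, we find the exact physics weight below which complete data leave no spurious stationary point, uniformly over a class of operators. Above this weight, spurious local minimizers occur even when every hypothesis of the local theorem holds. The threshold is positive for elliptic and parabolic equations with uncertain Lipschitz coefficients. For these equations, we also prove a global error bound that allows noisy point observations and an imperfect family. It requires no rank condition, interior parameter, or parameter identifiability. For field-valued Darcy flow, every stationary point attains the minimax prediction rate at a fixed physics weight. The bound extends to nonconvex families at a weight matched to their resolution. For linear equations, it gives geometric convergence of training from any initialization.

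## 1 INTRODUCTION

A physics-informed predictor is trained on two sources of information, observations and a governing equation. When the equation is known only up to a parameter $\mu\in\mathcal U$, Anonymous (2026) propose to minimize the compatibility objective

$$\mathcal J_{\rm comp}(u):=\min_{\mu\in\mathcal U}\mathcal J(u,\mu),\qquad \mathcal J(u,\mu):=\mathcal L_{\rm data}(u)+\lambda\|R_\mu(u)\|^2 .$$

Their central result (Theorem 4 and Corollary 5 of that paper) assumes a compact set $\mathcal U\subset\mathbb R^p$, a $C^3$ residual, a unique and interior parameter $\mu^\star$ with $R_{\mu^\star}(u^\star)=0$, and an injective parameter derivative $J$. The profiled residual then has Hessian $2\|QAh\|^2$ at the true solution $u^\star$, where $A=D_uR_{\mu^\star}(u^\star)$ and $Q$ projects off the range of $J$. If the data gradient vanishes at $u^\star$ and

$$D^2\mathcal L_{\rm data}(u^\star)[h,h]+2\lambda\|QAh\|^2\ge\gamma\|h\|_{\mathcal H}^2 \tag{1}$$

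on the prediction space $\mathcal H$ for some $\gamma>0$, then $u^\star$ is the unique minimizer on a small ball. We call this result *the local theorem*.

Training usually starts outside that ball. The objective is nonconvex even for Darcy flow, so training may stop at some other stationary point. The local theorem also excludes parameters on the boundary, redundant parameters, and infinite-dimensional coefficient fields. Theorem 2 of the same paper needs less regularity, but it requires a data loss that is strongly convex on $\mathcal H$. For differential equations, this fails for point observations and even for complete $L^2$ observations.

The nonconvexity is a recognized obstacle in inverse problems. Van Leeuwen & Herrmann (2016) conjectured that penalizing the equation makes the problem less nonlinear, and Symes (2020) showed that spurious minima can survive. Wang (2026) recently proved optimal prediction rates for global minimizers of a related objective, and obtained global computability through a two-step estimator. App. A discusses these works. This paper asks when *every* stationary point of the compatibility objective is accurate.

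**Contributions.** First, we determine the exact weight threshold for convex families (Theorem 1). Second, we derive an identity that holds at arbitrary predictions and turn it into a global error bound, with constants independent of the dimension of the family (Theorem 2). Third, we verify the hypotheses for elliptic and parabolic equations, including Darcy, Burgers, and Fisher–KPP equations (Sec. 4.1). Fourth, we deduce global convergence for linear equations, exact recovery from finitely many points, and optimal statistical rates for all stationary points (Corollaries 1–3).

## 2 SPURIOUS STATIONARY POINTS

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces of fields and residuals, with norms written $\|\cdot\|$. Let $\mathcal H\subseteq\mathcal X$ and $\mathcal G\subseteq\mathcal Y$ be densely embedded Hilbert spaces with $\|\cdot\|\le\|\cdot\|_{\mathcal H}$ and $\|\cdot\|\le\|\cdot\|_{\mathcal G}$. For Darcy flow, $\mathcal X=\mathcal Y=L^2$ and $\mathcal H=\mathcal G=H^2\cap H^1_0$.

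Predictions range over $u^\star+\mathcal H$. Each residual $R_\mu$ is a Fréchet differentiable map into $\mathcal Y$. The index set $\mathcal U$ is arbitrary, provided the inner minimum is attained. A minimizing parameter is called *active*. Define the defects of the family and its approximation error by

$$e_\mu:=R_\mu(u^\star),\qquad \eta_{\mathcal U}:=\min_{\mu\in\mathcal U}\|e_\mu\| .$$

A prediction $u$ is *stationary* if $D_u\mathcal J(u,\mu)=0$ for some active $\mu$. Every local minimizer of $\mathcal J_{\rm comp}$ is stationary, because $\mathcal J(\cdot,\mu)$ touches $\mathcal J_{\rm comp}$ from above.

The family is *convex* if $\{R_\mu(u):\mu\in\mathcal U\}$ is convex for each $u$. This holds when $\mathcal U$ is convex and the residual is affine in $\mu$. In that case, first-order optimality in $\mu$ implies that $\mu$ is active. Our results then also cover every first-order critical point of the joint inverse objective $\mathcal J$.

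**Assumption 1 (Common domains).** *$\mathcal A$ is a convex set of bounded linear maps $\mathcal H\to\mathcal Y$. Each $A\in\mathcal A$ is closed as an operator from $\mathcal X$ to $\mathcal Y$, and its adjoint $A^\dagger$ has domain $\mathcal G$.*

A family is *governed by $\mathcal A$ on a set $\mathcal N\ni u^\star$* if, for all $u\in\mathcal N$ and $\mu\in\mathcal U$,

$$D_uR_\mu(u)\in\mathcal A,\qquad R_\mu(u)=e_\mu+S_\mu(u-u^\star)\quad\text{for some }S_\mu\in\mathcal A. \tag{2}$$

The secant operator $S_\mu$ may depend on $u$. For linear equations with operators in $\mathcal A$, one can take $\mathcal N$ to be the whole prediction space. The following constant measures how strongly two adjoint operators can oppose each other:

$$\Gamma:=\sup\big\{-\langle A^\dagger w,S^\dagger w\rangle:\ A,S\in\mathcal A,\ w\in\mathcal G,\ \|w\|\le1\big\}\in[0,\infty]. \tag{3}$$

**Theorem 1 (Exact weight threshold).** *Let Assumption 1 hold, let $\mathcal L_{\rm data}(u)=\|u-u^\star\|^2$, and let $\lambda>0$.*

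*(i) If $\lambda\Gamma<1$, then for every convex family governed by $\mathcal A$ on $\mathcal N$ with $\eta_{\mathcal U}=0$, the only stationary point in $\mathcal N$ is $u^\star$.*

*(ii) If $\lambda\Gamma>1$, there is a family with $\mathcal U=[0,1]$ for which $\mathcal J_{\rm comp}$ has a strict local minimizer other than $u^\star$. This family is affine in $u$ and in $\mu$, is governed by $\mathcal A$ everywhere, and satisfies all hypotheses of the local theorem, including Eq. 1.*

Part (ii) shows that positive curvature at the true solution cannot certify global recovery.

Since $\langle x,y\rangle\ge-\frac14\|x-y\|^2$,

$$\Gamma\le\tfrac14\sup_{A,S\in\mathcal A}\|A-S\|^2_{\mathcal X\to\mathcal Y}.$$

If $\mathcal H=\mathcal X$ and $\|A\|\le B$, this gives $\Gamma\le B^2$. For this data loss, the weight restriction in Theorem 2 of Anonymous (2026) is $\lambda B^2<1$, so it implies ours. The condition $\lambda\Gamma<1$ is much weaker: Sec. 4.1 shows that $\Gamma$ stays finite when both $A$ and $A-S$ are second-order differential operators.

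## 3 GLOBAL RECOVERY FROM INCOMPLETE OBSERVATIONS

This section makes Theorem 1 quantitative. We construct a direction along which the objective changes at a definite rate, then show that this rate survives sampling and noise.

### 3.1 A Global Descent Identity

**Assumption 2 (Well-posedness and acute angles).** *There are constants $B\ge1$, $\gamma_1>0$, and $\Gamma_1\ge0$ with the following properties. For each $A\in\mathcal A$, the maps $A:\mathcal H\to\mathcal Y$ and $A^\dagger:\mathcal G\to\mathcal X$ are invertible, and they and their inverses have norm at most $B$. Moreover,*

$$\langle A^\dagger w,S^\dagger w\rangle\ge\gamma_1\|A^\dagger w\|^2-\Gamma_1\|w\|^2\qquad(A,S\in\mathcal A,\ w\in\mathcal G). \tag{4}$$

In particular, $\Gamma\le\Gamma_1<\infty$.

**Proposition 1 (Global descent identity).** *Let Assumptions 1 and 2 hold. For $h\in\mathcal H$, $r\in\mathcal Y$, $A,S\in\mathcal A$, and $\Gamma'\ge0$, set*

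$$w:=(A^\dagger)^{-1}h,\qquad k:=A^{-1}\big[Sh+\Gamma'(w-\lambda r)\big].$$

*Then*

$$\langle h,k\rangle+\lambda\langle r,Ak\rangle=\Big[\langle A^\dagger w,S^\dagger w\rangle+\Gamma'\|w\|^2\Big]+\lambda\Big[\langle r,Sh\rangle-\lambda\Gamma'\|r\|^2\Big]. \tag{5}$$

Take $h=u-u^\star$, $r=R_\mu(u)$, and $A=D_uR_\mu(u)$, and let $S$ be the secant operator of the true equation. The left side is half the derivative of the complete-data objective along $k$. Eq. 4 controls the first bracket. Profiling over a convex family gives $\langle r,Sh\rangle\ge\|r\|^2$, which controls the second. No step expands around $u^\star$ or differentiates the active parameter.

### 3.2 Resolution and Recovery

Let $O$ be a bounded linear map from $\mathcal H$ to a Hilbert space, let $\xi$ be the observation noise, and take

$$\mathcal L_{\rm data}(u)=\|O(u-u^\star)-\xi\|^2 .$$

For a length scale $\ell\in(0,1]$, put $\|h\|_\ell^2:=\|h\|^2+\ell^4\|h\|_{\mathcal H}^2$, with dual norm $\|\cdot\|_{\ell,*}$. The *sampling distortion* and *noise level* at this scale are

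$$\delta_\ell:=\sup_{\|h\|_\ell,\|k\|_\ell\le1}\big|\langle Oh,Ok\rangle-\langle h,k\rangle\big|,\qquad \Xi_\ell:=\sup_{\|k\|_\ell\le1}\langle\xi,Ok\rangle .$$

For a tolerance $\theta\in(0,1)$, the *unresolved defect* is

$$\omega_\ell:=\sup_{\mu\in\mathcal U}\big(K_\ell(e_\mu)-\theta\|e_\mu\|\big)_+,\qquad K_\ell(e):=\inf_{v\in\mathcal G}\big(\|e-v\|+\ell^2\|v\|_{\mathcal G}\big).$$

Here $K_\ell$ is the usual $K$-functional of interpolation theory. Thus $\omega_\ell=0$ when each defect has only a small fraction of its norm at scales finer than $\ell$.

**Theorem 2 (Global recovery).** *Let Assumptions 1 and 2 hold, and fix $\lambda_0>0$ with $\lambda_0\Gamma<1$. There are $\theta\in(0,1)$ and $C<\infty$, depending only on $B,\gamma_1,\Gamma_1,\Gamma,\lambda_0$, with the following property. Consider a family governed by $\mathcal A$ on $\mathcal N$ and a scale $\ell\in(0,1]$ with $\delta_\ell\le\theta$. Suppose that either*

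*(a) the family is convex and $\ell^4\le\lambda\le\lambda_0$, or*

*(b) the family is arbitrary and $\ell^4=\lambda\le\lambda_0$.*

*Then every $u\in\mathcal N$ and every parameter $\mu$ active at $u$ satisfy*

$$\|u-u^\star\|_\ell\le C\big(\|D_u\mathcal J(u,\mu)\|_{\ell,*}+E_\ell\big),\qquad E_\ell:=\Xi_\ell+\ell^2\omega_\ell+\sqrt\lambda\,\eta_{\mathcal U}. \tag{6}$$

*In particular, every stationary point in $\mathcal N$ lies within $CE_\ell$ of $u^\star$.*

The three terms of $E_\ell$ account for noise, unresolved uncertainty, and model error outside the family. In case (a), $\ell$ does not appear in the objective, so one trained predictor satisfies Eq. 6 at all admissible scales simultaneously.

Theorem 1(ii) shows that the upper limit $1/\Gamma$ cannot be raised. Example 2 in App. B shows that nonconvex families can require a weight as small as in case (b).

Because Eq. 6 holds at nonstationary points, it also controls the training path.

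**Corollary 1 (Convergence from any initialization).** *In case (b) of Theorem 2, suppose that each $R_\mu$ is affine in $u$. From any $u_0\in u^\star+\mathcal H$, choose $\mu_j$ active at $u_j$ and set*

$$u_{j+1}=u_j-\tfrac1{4B^2}\nabla_{\!\ell}\,\mathcal J(u_j,\mu_j),$$

*where $\nabla_{\!\ell}$ is the gradient in $u$ for the norm $\|\cdot\|_\ell$. Then*

$$\|u_j-u^\star\|_\ell\le C\big(q^j\|u_0-u^\star\|_\ell+E_\ell\big),$$

*where $q<1$ and $C$ depend only on the constants listed in Theorem 2.*

This iteration is Algorithm 1 of Anonymous (2026), run in function space with a fixed Sobolev preconditioner. Its contraction factor does not depend on $\ell$ or on the dimension of the family.

## 4 EQUATION CLASSES AND UNCERTAINTY FAMILIES

### 4.1 Elliptic and Parabolic Equations

Let $\Omega$ be a smooth bounded domain in $\mathbb R^d$ or the unit torus, and let $\mathcal V=H^2\cap H^1_0(\Omega)$ or $H^2(\Omega)$, respectively. Fix $0<\kappa\le1\le M$. Write $L_a=-\operatorname{div}(a\nabla\cdot)$ for a symmetric matrix field with $a\succeq\kappa I$ and $\|a\|_{W^{1,\infty}}\le M$. A *lower-order term* is a linear map $P:\mathcal V\to L^2$ with

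$$|\langle Ph,w\rangle|\le M\min\big\{\|h\|_{H^1}\|w\|,\ \|h\|\,\|w\|_{H^1}\big\}\qquad(h,w\in\mathcal V). \tag{7}$$

We consider two classes, with $\mathcal X=\mathcal Y=L^2$ in both.

- The *elliptic class* consists of all $A=L_a+P$ with $\langle Ah,h\rangle\ge\kappa\|h\|^2$. Here $\mathcal H=\mathcal G=\mathcal V$.
- The *parabolic class* consists of all $A=\partial_t+L_a+P(t)$ on $(0,T)\times\Omega$. The Lipschitz bound on $a$ includes time, and $P(t)$ is measurable and satisfies Eq. 7 at each time. The spaces $\mathcal H$ and $\mathcal G$ consist of the elements of $H^1(0,T;L^2)\cap L^2(0,T;\mathcal V)$ that vanish at $t=0$ and $t=T$, respectively.

**Proposition 2 (Admissible equations).** *Both classes satisfy Assumptions 1 and 2, with constants depending only on $\Omega,T,\kappa,M$.*

The main ingredient is the classical acute-angle inequality of Sobolevskii and Ladyzhenskaya. The proposition gives a positive threshold that is common to all families in the class.

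Darcy families with uniformly Lipschitz and uniformly elliptic permeabilities, including anisotropic ones, are governed by an elliptic class on the whole prediction space. Positivity follows from the Dirichlet condition and Poincaré's inequality.

For nonlinear examples, take $d=1$, $u^\star\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$, bounded parameters, and diffusivities bounded below. On a ball $\mathcal N$ of any radius, predictions are bounded in $L^\infty(0,T;H^1)$ and hence in $L^\infty$.

For Burgers' equation, the lower-order terms in Eq. 2 are $h\mapsto(vh)_x$ with $v=u$ or $v=(u+u^\star)/2$. They satisfy Eq. 7 by the product rule and integration by parts. For Fisher–KPP and the non-affine law $\alpha e^{\beta u}u(1-u)$, they are bounded multipliers. These families are therefore governed by a parabolic class on $\mathcal N$, with $M$ depending on the radius.

### 4.2 Sparse and Noisy Observations

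**Lemma 1 (Resolution of a family).** *(i) If the normalized nonzero defects $e_\mu/\|e_\mu\|$ form a precompact set, then $\omega_\ell=0$ for all small $\ell$. This holds if the defects span a finite-dimensional space. It also holds under the regularity hypotheses of the local theorem.*

*(ii) In the two classes above, for every $s>0$,*

$$K_\ell(e)\le\tfrac\theta2\|e\|+C_{s,\theta}\,\ell^s\|e\|_{H^s}.$$

Now restrict to elliptic equations with $d\le3$ or parabolic equations with $d=1$. Set $d_{\rm e}=d$ or $d_{\rm e}=3$, respectively, and normalize the domain to have measure one. We observe $y_i=u^\star(x_i)+\xi_i$ and use

$$\mathcal L_{\rm data}(u)=\frac1n\sum_{i=1}^n\big(u(x_i)-y_i\big)^2 .$$

The $\xi_i$ are independent, centered, independent of the points, and have variance at most $\sigma^2$. In the next two corollaries, the family is governed on $\mathcal N$ by one of the two classes, $\eta_{\mathcal U}=0$, and $\tau\in(0,1)$.

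**Corollary 2 (Random observations).** *Let the $x_i$ be independent and uniform. Each conclusion below holds with probability at least $1-\tau$ for all large $n$, simultaneously for all stationary points $u\in\mathcal N$. The constant $C$ does not depend on $n$ or $\tau$.*

*(i) If the family is convex, its defects span a finite-dimensional space, and $\lambda$ is fixed with $\lambda\Gamma<1$, then $\|u-u^\star\|\le C\sigma(n\tau)^{-1/2}$.*

*(ii) The same bound holds for every sufficiently small fixed $\lambda$ if the family, convex or not, satisfies the regularity hypotheses of the local theorem.*

*(iii) If the family is convex, its defects are bounded in $H^s$ with $s\ge0$, and $\lambda$ is fixed with $\lambda\Gamma<1$, then*

$$\|u-u^\star\|\le C\tau^{-1/2}\,n^{-(s+2)/(2s+4+d_{\rm e})}.$$

For $\sigma=0$, parts (i) and (ii) give exact recovery from finitely many points, with the small ball of the local theorem replaced by all of $\mathcal N$. Part (i) includes true parameters on the boundary of $\mathcal U$. That case occurs in the experiments of Anonymous (2026) and lies outside their curvature theorem.

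For Darcy flow with smooth forcing, let $\mathcal U$ consist of the permeabilities $a\ge\kappa$ in a closed ball of $H^\alpha$, with integer $\alpha>1+d/2$. Then $u^\star\in H^{\alpha+1}$, so the defects $-\operatorname{div}((a-a^\star)\nabla u^\star)$ are bounded in $H^{\alpha-1}$. Part (iii) gives the rate

$$n^{-(\alpha+1)/(2\alpha+2+d)}$$

for every stationary point in the whole prediction space. This is the minimax prediction rate (Nickl et al., 2020; Wang, 2026, Sec. 1.5.1). It is attained here without a smoothness penalty on $u$ and without tuning $\lambda$ to $n$ or to the smoothness.

**Corollary 3 (Grid observations).** *Consider a convex elliptic family on the torus with $\|e_\mu\|_{H^1}\le\Lambda\|e_\mu\|$ for all $\mu$, where $\Lambda\ge1$. Let $\lambda\Gamma<1$, and let the $x_i$ form a regular grid with $n\ge C\Lambda^d$. With probability at least $1-\tau$, every stationary point $u\in\mathcal N$ satisfies*

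$$\|u-u^\star\|\le C\sigma\sqrt{\Lambda^d/(n\tau)},$$

*where $C$ depends only on $d,\kappa,M,\lambda$.*

For example, take $-\Delta u+\mu u=f$ with bounded $f\ge1$, and let $\mu$ range over the trigonometric polynomials of degree at most $m$ with $1\le\mu\le2$. This family has $p\asymp m^d$ parameters. Its solutions are uniformly positive and bounded in $C^1$, so Bernstein's inequality applied to $e_\mu=(\mu-\mu^\star)u^\star$ gives $\Lambda\le Cm$.

Thus $O(p)$ noiseless observations make $u^\star$ the only stationary point, at a weight independent of $p$. The order is optimal. Distinct potentials give distinct solutions, and by invariance of domain fewer than $p$ observations cannot separate them all.

## 5 CONCLUSION

For convex families, spurious stationary points of compatibility training are controlled by one constant of the adjoint operators. This constant is finite for elliptic and parabolic equations with Lipschitz coefficients. Below the resulting threshold, every stationary point is accurate once the observations resolve the family. Adding correction modes within a fixed operator class can increase the number of observations needed, but it does not shrink the guaranteed range of physics weights.

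## A RELATED WORK

**Profiling.** Eliminating the physics parameter is variable projection (Golub & Pereyra, 1973). The compatibility framework, its local curvature theory, and the use of an active branch as a touching majorant are taken from Anonymous (2026).

**Relaxed equations and convexity.** Van Leeuwen & Herrmann (2016) gave numerical evidence that a small penalty weight reduces sensitivity to initialization. Van Leeuwen & Yang (2024) analyze this relaxation through the data norm it induces. Symes (2020) found persistent spurious minima in an acoustic transmission problem, which lies outside our classes. For the modified error in constitutive equation functional, Aquino & Bonnet (2018) proved that the reduced Hessian is asymptotically positive as the data weight grows. Carleman convexification obtains convexity on large balls by designing a different, weighted functional (Beilina & Klibanov, 2013). Our results keep the ordinary squared residual, identify an exact finite threshold, and allow finitely many noisy observations.

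**Statistical and algorithmic guarantees.** Nickl et al. (2020) and Wang (2026) obtain the optimal Darcy prediction rate for global minimizers of penalized criteria. Wang's two-step estimator attains it in polynomial time. That work also treats all dimensions and coefficient recovery, which we do not. Kong et al. (2026) prove linear convergence of a multistage alternating collocation method. Corollary 2 does not improve the optimal rate. Its content is that every stationary point of the one-stage nonconvex objective attains it. Loh & Wainwright (2015) proved guarantees of this form for sparse estimation.

**Classical tools.** The acute-angle inequality for two elliptic operators is due to Sobolevskii and Ladyzhenskaya; see Ladyzhenskaya & Ural'tseva (1968, Ch. III) and its use in Brezis & Evans (1979). We include a proof to make its uniformity clear. The principle that a fine enough set of nodes determines a solution goes back to Foias & Temam (1984). The passage from a gradient lower bound to geometric convergence follows Polyak (1963).

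## B EXAMPLES FOR THE WEIGHT RESTRICTIONS

Both examples use complete noiseless data.

**Example 1 (The Lipschitz bound is needed).** For every $\lambda>0$, some one-parameter Darcy family with permeabilities in $[1/4,2]$ and a common forcing has a spurious local minimizer.

On $(0,1)$, take a smooth function $\varphi$ with mean zero and $|\varphi|\le2$. Put $w(x)=\int_0^x\varphi$, $a=\max(\varphi,1)^{-2}$, $A=L_a$, and $S=-2\partial_x^2$. Then $w\in\mathcal V$, $\|w\|\le2$, and

$$\langle Aw,Sw\rangle=2\int_{\{\varphi\le1\}}(\varphi')^2-2\int_{\{\varphi>1\}}(\varphi'/\varphi)^2 .$$

Start with $\varphi=3/2$ on a subinterval. Add a mean-zero oscillation of amplitude $1/4$ supported there. As its frequency grows, the first integral is unchanged and the second diverges. Hence $\|w\|^2+\lambda\langle Aw,Sw\rangle<0$ eventually.

Apply the construction of App. C.1 to this pair. The vector $e$ in that construction does not depend on $u^\star$. Since $a-2\le-1$, we may choose $u^\star=(A-A_{\mu^\star})^{-1}e$. The constructed residual becomes $R_\mu(u)=A_\mu u-A_{\mu^\star}u^\star$, which is a Darcy family with a common forcing.

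**Example 2 (Nonconvex families need smaller weights).** On the circle, let $A=1-\partial_x^2$ and $\phi=\sin(2\pi mx)$, so $A\phi=\rho\phi$ with $\rho=1+4\pi^2m^2$. Take

$$R_\mu(u)=A(u-u^\star-\mu\phi),\qquad\mu\in\{0,1\}.$$

With $\mathcal A=\{A\}$, we have $\Gamma=0$, and $\omega_\ell=0$ for $\ell\le c/m$. Theorem 2(b) therefore excludes spurious stationary points for $\lambda\le c^4m^{-4}$.

The minimizer of $\mathcal J(\cdot,1)$ is $u^\star+\frac{\lambda\rho^2}{1+\lambda\rho^2}\phi$. If $\lambda\rho^2>1$, only $\mu=1$ is active near this point, so it is a spurious strict local minimizer. The order $m^{-4}$ is therefore exact.

## C PROOFS OF FORMAL STATEMENTS

**Setting and conventions.** For a prediction $u$ with active parameter $\mu$, write $h=u-u^\star$, $r=R_\mu(u)$, and $A=D_uR_\mu(u)$. Fix $\nu\in\mathcal U$ with $\|e_\nu\|=\eta_{\mathcal U}$. In a convex family, $r$ is the point of least norm in a convex set containing $R_\nu(u)$. Thus $\langle r,R_\nu(u)-r\rangle\ge0$, and Eq. 2 gives

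$$\langle r,S_\nu h\rangle\ge\|r\|^2-\eta_{\mathcal U}\|r\| . \tag{8}$$

The positive constants $c$ and $C$ may change from line to line.

### C.1 Exact Weight Threshold

*Proof of Theorem 1.* (i) The point $u^\star$ is stationary because its active residual vanishes. At any stationary point in $\mathcal N$, we have $\langle h,k\rangle+\lambda\langle r,Ak\rangle=0$ for all $k\in\mathcal H$. By the definition of the adjoint, $r\in\mathcal G$ and $h=-\lambda A^\dagger r$. Eq. 8 gives

$$\|r\|^2\le\langle S_\nu^\dagger r,h\rangle=-\lambda\langle S_\nu^\dagger r,A^\dagger r\rangle\le\lambda\Gamma\|r\|^2 .$$

Hence $r=0$ and $h=0$.

(ii) By Eq. 3, there are $A,S\in\mathcal A$ and $r\in\mathcal G$ with

$$\|r\|^2+\lambda\langle S^\dagger r,A^\dagger r\rangle<0. \tag{9}$$

Von Neumann's theorem states that the domain of $T^\dagger T$ is a core for any closed densely defined operator $T$. With $T=A^\dagger$, the vectors $r\in\mathcal G$ with $A^\dagger r\in\mathcal H$ are dense for the graph norm of $A^\dagger$. The operator $S^\dagger$ is continuous for that norm by the closed graph theorem. We may therefore assume $A^\dagger r\in\mathcal H$.

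Put $A_\mu=(1-\mu)S+\mu A$. Choose $\mu^\star\in(0,1)$ so small that Eq. 9 holds with $A_{\mu^\star}$ in place of $S$. Define

$$h=-\lambda A^\dagger r\ne0,\qquad e=r-Ah,\qquad R_\mu(v)=A_\mu(v-u^\star)+\frac{\mu-\mu^\star}{1-\mu^\star}\,e .$$

At $u=u^\star+h$, we have $R_1(u)=r$ and $R_{\mu^\star}(u)=A_{\mu^\star}h$. Since the residual is affine in $\mu$,

$$\partial_\mu\|R_\mu(u)\|^2\Big|_{\mu=1}=\frac{2}{1-\mu^\star}\Big(\|r\|^2+\lambda\langle A_{\mu^\star}^\dagger r,A^\dagger r\rangle\Big)<0 .$$

This sign persists at nearby predictions. By convexity in $\mu$, the parameter $1$ is active there, so $\mathcal J_{\rm comp}=\mathcal J(\cdot,1)$ near $u$. This function is a strictly convex quadratic whose derivative vanishes at $u$. Thus $u$ is a strict local minimizer.

It remains to check the hypotheses of the local theorem. We have $\langle e,r\rangle=\|r\|^2+\lambda\|A^\dagger r\|^2>0$, so $e\ne0$. Hence the interior point $\mu^\star$ is the only compatible parameter, and $J=e/(1-\mu^\star)$ is injective.

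Choose $v\in\mathcal G$ within distance $1/2$ of $e/\|e\|$. For $k\in\mathcal H$,

$$\|A_{\mu^\star}k\|\le\|QA_{\mu^\star}k\|+\tfrac12\|A_{\mu^\star}k\|+\|A_{\mu^\star}^\dagger v\|\,\|k\| .$$

The graph norm of the closed operator $A_{\mu^\star}$ is equivalent to $\|\cdot\|_{\mathcal H}$ by the open mapping theorem. Therefore $\|k\|_{\mathcal H}\le C(\|k\|+\|QA_{\mu^\star}k\|)$, which gives Eq. 1. □

### C.2 Descent Identity and Global Recovery

*Proof of Proposition 1.* Since $h=A^\dagger w$, the left side of Eq. 5 equals

$$\langle w+\lambda r,Ak\rangle=\langle w,Sh\rangle+\lambda\langle r,Sh\rangle+\Gamma'\big(\|w\|^2-\lambda^2\|r\|^2\big).$$

Finally, $\langle w,Sh\rangle=\langle S^\dagger w,A^\dagger w\rangle$. □

*Proof of Theorem 2.* No constant below depends on $\theta$. We require $\theta\le1/(96B^6)$ and reduce it further during the proof.

**Choice of constants.** Take a convex combination of Eq. 4 and the inequality $\langle A^\dagger w,S^\dagger w\rangle\ge-\Gamma\|w\|^2$, with a small positive weight on Eq. 4. This gives $\gamma>0$ and $\Gamma'\ge0$ such that

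$$\beta:=1-\lambda_0\Gamma'>0,\qquad\langle A^\dagger w,S^\dagger w\rangle+\Gamma'\|w\|^2\ge\gamma\|A^\dagger w\|^2 . \tag{10}$$

Let $g$ be the $\|\cdot\|_{\ell,*}$ norm of the functional $k\mapsto\langle h,k\rangle+\lambda\langle r,Ak\rangle$. We first show, in both cases, that

$$\|h\|_\ell\le C_0\big(g+\ell^2\omega_\ell+\sqrt\lambda\,\eta_{\mathcal U}\big). \tag{11}$$

**Size of the test direction.** For $S\in\mathcal A$, we have $\|A^{-1}Sh\|_{\mathcal H}\le B^2\|h\|_{\mathcal H}$. For $z\in\mathcal X$,

$$\langle z,A^{-1}Sh\rangle=\langle S^\dagger(A^\dagger)^{-1}z,h\rangle\le B^2\|z\|\,\|h\| .$$

Thus $\|A^{-1}Sh\|_\ell\le B^2\|h\|_\ell$. Also $\|(A^\dagger)^{-1}h\|\le B\|h\|$, and $\|A^{-1}y\|_\ell\le\sqrt2B\|y\|$ for $y\in\mathcal Y$. The direction in Proposition 1 therefore satisfies $\|k\|_\ell\le C(\|h\|_\ell+\lambda\|r\|)$. Eqs. 5 and 10 give, for every $S\in\mathcal A$,

$$\gamma\|h\|^2+\lambda\big[\langle r,Sh\rangle-\lambda\Gamma'\|r\|^2\big]\le Cg\big(\|h\|_\ell+\lambda\|r\|\big). \tag{12}$$

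**Control of fine scales.** Write $e=e_\mu$. For $v\in\mathcal G$,

$$|\langle e,S_\mu h\rangle|\le B\|e-v\|\,\|h\|_{\mathcal H}+B\|v\|_{\mathcal G}\|h\| .$$

Multiplying by $\ell^2$ and minimizing over $v$ yields

$$\ell^2|\langle e,S_\mu h\rangle|\le BK_\ell(e)\|h\|_\ell . \tag{13}$$

Since $S_\mu h=r-e$,

$$\ell^4\|h\|_{\mathcal H}^2\le B^2\ell^4\langle r-e,S_\mu h\rangle\le B^3\ell^2\big(\|r\|+K_\ell(e)\big)\|h\|_\ell .$$

Moreover, $K_\ell(e)\le\omega_\ell+\theta\|e\|\le\omega_\ell+\|r\|+\theta B\|h\|_{\mathcal H}$. Adding $\|h\|^2\le\|h\|\,\|h\|_\ell$ to the last display gives

$$\|h\|_\ell\le\|h\|+B^3\ell^2\big(2\|r\|+\omega_\ell\big)+\theta B^4\|h\|_\ell .$$

Because $\theta B^4\le1/2$,

$$\|h\|_\ell\le4B^3\big(\|h\|+\ell^2\|r\|+\ell^2\omega_\ell\big). \tag{14}$$

**Case (a).** Put $X^2=\|h\|^2+\lambda\|r\|^2$. Since $\ell^4\le\lambda\le\lambda_0$, Eq. 14 gives $\|h\|_\ell+\lambda\|r\|\le C(X+\ell^2\omega_\ell)$. Apply Eq. 12 with $S=S_\nu$ and use Eq. 8:

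$$\min(\gamma,\beta)X^2\le Cg\big(X+\ell^2\omega_\ell\big)+\sqrt\lambda\,\eta_{\mathcal U}X .$$

Young's inequality gives $X\le C(g+\ell^2\omega_\ell+\sqrt\lambda\,\eta_{\mathcal U})$, and Eq. 11 follows.

**Case (b).** Apply Eq. 12 with $S=S_\mu$. Since $r=S_\mu h+e$, the bracket equals

$$(1-\lambda\Gamma')\|S_\mu h\|^2+(1-2\lambda\Gamma')\langle e,S_\mu h\rangle-\lambda\Gamma'\|e\|^2 .$$

Put $\zeta=\ell^2K_\ell(e)$. We have $K_\ell(e)\ge\ell^2\|e\|$ because $\ell\le1$ and $\|v\|_{\mathcal G}\ge\|v\|$. With $\lambda=\ell^4$, it follows that $\lambda\|e\|\le\zeta$ and $\lambda\|r\|\le B\|h\|_\ell+\zeta$. Using Eq. 13 and $|1-2\lambda\Gamma'|\le1$,

$$\min(\gamma,\beta B^{-2})\|h\|_\ell^2\le Cg\big(\|h\|_\ell+\zeta\big)+B\zeta\|h\|_\ell+\Gamma'\zeta^2 .$$

Hence $\|h\|_\ell\le C_1(g+\zeta)$.

Because $\mu$ is active,

$$\|r\|\le\|R_\nu(u)\|\le\eta_{\mathcal U}+B\|h\|_{\mathcal H}. \tag{15}$$

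Thus $\|e\|\le\eta_{\mathcal U}+2B\|h\|_{\mathcal H}$, and

$$\zeta\le\ell^2\omega_\ell+\ell^2\eta_{\mathcal U}+2\theta B\|h\|_\ell .$$

Taking $\theta\le1/(4BC_1)$ proves Eq. 11.

**Observations.** We have

$$\tfrac12D_u\mathcal J(u,\mu)[k]=\langle Oh,Ok\rangle-\langle\xi,Ok\rangle+\lambda\langle r,Ak\rangle .$$

Therefore $g\le\frac12\|D_u\mathcal J(u,\mu)\|_{\ell,*}+\Xi_\ell+\theta\|h\|_\ell$. Substitute this into Eq. 11 and take $\theta\le1/(2C_0)$ to obtain Eq. 6. □

### C.3 Convergence of Training

*Proof of Corollary 1.* The residuals are affine in $u$, so the family is governed by $\mathcal A$ on the whole prediction space. Put

$$\Phi(u):=\mathcal J_{\rm comp}(u)-\|\xi\|^2=\|Oh\|^2-2\langle\xi,Oh\rangle+\ell^4\|r\|^2 .$$

Eq. 15 gives $\Phi\le C(\|h\|_\ell^2+E_\ell^2)$. Squaring Eq. 14 gives

$$\|h\|^2+\ell^4\|r\|^2\ge\frac{\|h\|_\ell^2}{48B^6}-\ell^4\omega_\ell^2 .$$

Since $\delta_\ell\le1/(96B^6)$, Young's inequality yields

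$$c\|h\|_\ell^2-CE_\ell^2\le\Phi(u)\le C\big(\|h\|_\ell^2+E_\ell^2\big). \tag{16}$$

Write $\Phi_j=\Phi(u_j)$ and $G_j=\|D_u\mathcal J(u_j,\mu_j)\|_{\ell,*}$. Eqs. 6 and 16 give $\Phi_j\le C_2(G_j^2+E_\ell^2)$ with $C_2\ge1$.

The quadratic part of $\mathcal J(\cdot,\mu_j)$ is $\|Ok\|^2+\ell^4\|Ak\|^2\le2B^2\|k\|_\ell^2$. Profiling again can only lower the objective, so $\Phi_{j+1}\le\Phi_j-G_j^2/(8B^2)$. Consequently,

$$\Phi_{j+1}-C_2E_\ell^2\le\Big(1-\frac1{8B^2C_2}\Big)\big(\Phi_j-C_2E_\ell^2\big).$$

Iterate this inequality and apply Eq. 16 at $u_0$ and $u_j$. □

### C.4 Elliptic and Parabolic Equations

*Proof of Proposition 2.* Both classes are convex and uniformly bounded as maps $\mathcal H\to L^2$. Until the last step, $A^\dagger$ denotes the formal adjoint on $\mathcal G$. By Eq. 7, both $P$ and $P^\dagger$ have norm at most $M$ from $H^1$ to $L^2$.

**Two elliptic operators.** Let $a,b$ be admissible coefficients. By density, take $w\in\mathcal V$ smooth, and write $W=\nabla^2w$. Consider the Lipschitz vector field

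$$F=(b:W)\,a\nabla w-bWa\nabla w .$$

The third derivatives cancel in its divergence, leaving

$$\operatorname{div}F=(a:W)(b:W)-\operatorname{tr}(aWbW)+O(|\nabla w||W|).$$

Here $\operatorname{tr}(aWbW)=|a^{1/2}Wb^{1/2}|^2\ge\kappa^2|W|^2$ in the Frobenius norm.

If there is a boundary, let $\mathbf n$ be its unit normal. On the boundary, $\nabla w=\psi\mathbf n$ for a scalar function $\psi$. Define

$$T_j=\sum_i\big[(\mathbf n\cdot a\mathbf n)b_{ij}-(a\mathbf n)_i(b\mathbf n)_j\big]\partial_i .$$

The normal component of each $T_j$ vanishes, so $T_j$ is a tangential Lipschitz vector field. Therefore

$$F\cdot\mathbf n=\psi\sum_jT_j(\partial_jw)=\psi\sum_jT_j(\psi\mathbf n_j)=\sum_j\Big[\tfrac12\mathbf n_jT_j(\psi^2)+\psi^2T_j\mathbf n_j\Big].$$

Integration by parts on $\partial\Omega$ and the trace inequality give

$$\Big|\int_{\partial\Omega}F\cdot\mathbf n\Big|\le C\int_{\partial\Omega}\psi^2\le C\|w\|_{H^1}\|w\|_{H^2}.$$

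Now use the divergence theorem, the relation $L_aw=-a:W+O(|\nabla w|)$, and the inequality $\|w\|_{H^1}\le\epsilon\|w\|_{H^2}+C_\epsilon\|w\|$. They yield

$$\langle L_aw,L_bw\rangle\ge c\|w\|_{H^2}^2-C\|w\|^2 . \tag{17}$$

**Time derivatives and lower-order terms.** In the parabolic class, the product of the principal parts of two adjoints is

$$\|w_t\|^2-\langle w_t,L_{a+b}w\rangle+\langle L_aw,L_bw\rangle .$$

Since $w(T)=0$,

$$-\langle w_t,L_{a+b}w\rangle=\frac12\int_\Omega(a+b)\nabla w\cdot\nabla w\,\Big|_{t=0}+\frac12\int_0^T\!\!\int_\Omega(a+b)_t\nabla w\cdot\nabla w\ge-C\|\nabla w\|^2 .$$

In either class, terms involving $P^\dagger$ are at most $C(\|w\|+\|\nabla w\|)\|w\|_{\mathcal G}$ in absolute value. Apply Eq. 17, at each time in the parabolic case, and absorb these terms by the same interpolation inequality. This gives

$$\langle A^\dagger w,S^\dagger w\rangle\ge c\|w\|_{\mathcal G}^2-C\|w\|^2, \tag{18}$$

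which implies Eq. 4.

**Invertibility.** We have $\|w\|\le C\|A^\dagger w\|$. In the elliptic class this follows from positivity. In the parabolic class it follows by testing with $w$, using Eq. 7, and applying Gronwall's inequality backward from $T$.

Eq. 18 with $S=A$ now gives $\|w\|_{\mathcal G}\le C\|A^\dagger w\|$. Each class is invariant under formal adjoints, after time reversal in the parabolic case. Hence also $\|h\|_{\mathcal H}\le C\|Ah\|$.

The classes are convex and contain the invertible operators $1-\Delta$ and $\partial_t-\Delta$, respectively. The method of continuity therefore makes every $A$ and every $A^\dagger$ bijective.

Finally, $A$ is closed because $A^{-1}$ is bounded on $L^2$. Its true adjoint is injective, since $A$ is onto, and extends the surjective formal adjoint. The two adjoints therefore coincide. □

### C.5 Resolution and Sampling

*Proof of Lemma 1.* (i) The functions $K_\ell$ are $1$-Lipschitz. They tend to zero pointwise as $\ell\to0$ because $\mathcal G$ is dense. The convergence is therefore uniform on precompact sets, and homogeneity gives $\omega_\ell=0$ for small $\ell$.

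Precompactness is immediate for a finite-dimensional span. Under the hypotheses of the local theorem, any parameter sequence has a subsequence $\mu_j\to\mu$. If $\mu\ne\mu^\star$, then $e_\mu\ne0$ and the normalized defects converge. Otherwise,

$$e_{\mu_j}=J(\mu_j-\mu^\star)+o(|\mu_j-\mu^\star|).$$

Since $J$ is injective, the normalized defects approach the compact unit sphere of its range.

(ii) Fix $0<\vartheta<\min(s,1/2)$. On a bounded Lipschitz domain, with or without periodic directions, $H^\vartheta$ is the interpolation space $(L^2,H^2_0)_{\vartheta/2,2}$ (see McLean, 2000, Ch. 3 and App. B). We apply this to $\Omega$ or to the space–time cylinder. Since $H^2_0\subseteq\mathcal G$ continuously,

$$K_\ell(e)\le C\ell^\vartheta\|e\|_{H^\vartheta}\le C\|e\|^{1-\vartheta/s}\big(\ell^s\|e\|_{H^s}\big)^{\vartheta/s}.$$

Young's inequality completes the proof. □

*Proof of Corollary 2.* We first note that

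$$\|k\|_\infty\le C\|k\|^{1-d_{\rm e}/4}\|k\|_{\mathcal H}^{d_{\rm e}/4}\le C\ell^{-d_{\rm e}/2}\|k\|_\ell\qquad(k\in\mathcal H).$$

In the elliptic case, this is the Gagliardo–Nirenberg inequality. In the parabolic case, it follows from the three bounds

$$\|k(t)\|_\infty^2\le C\|k(t)\|\,\|k(t)\|_{H^1},\qquad\|k(t)\|^2\le2\|k\|\,\|k_t\|,\qquad\|k(t)\|_{H^1}\le C\|k\|_{\mathcal H}.$$

Evaluation at $x$ thus has a representer $\chi_x$ in $(\mathcal H,\|\cdot\|_\ell)$ with $\|\chi_x\|_\ell^2\le C\ell^{-d_{\rm e}}$.

We have $\Xi_\ell=\|n^{-1}\sum_i\xi_i\chi_{x_i}\|_\ell$. Also, $\delta_\ell$ is at most the Hilbert–Schmidt norm of

$$n^{-1}\sum_i\chi_{x_i}\otimes\chi_{x_i}-\mathbb E\,\chi_x\otimes\chi_x .$$

Both expressions are averages of independent centered Hilbert-valued variables, so

$$\mathbb E\,\Xi_\ell^2\le\frac{C\sigma^2}{n\ell^{d_{\rm e}}},\qquad\mathbb E\,\delta_\ell^2\le\frac{C}{n\ell^{2d_{\rm e}}}. \tag{19}$$

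Suppose $n\ell^{2d_{\rm e}}\ge C/\tau$. By Markov's inequality, with probability at least $1-\tau$, we have both $\delta_\ell\le\theta$ and $\Xi_\ell\le C\sigma(n\tau\ell^{d_{\rm e}})^{-1/2}$. This event does not depend on $u$. On it, whenever case (a) or (b) of Theorem 2 applies, every stationary point in $\mathcal N$ satisfies

$$\|u-u^\star\|\le C\big(\sigma(n\tau\ell^{d_{\rm e}})^{-1/2}+\ell^2\omega_\ell\big).$$

For (i), use Lemma 1(i) to fix $\ell\le\min(1,\lambda^{1/4})$ with $\omega_\ell=0$.

For (ii), first fix $\lambda_0$, and hence $\theta$. Take $\ell=\lambda^{1/4}$ with $\lambda\le\min(1,\lambda_0)$ so small that $\omega_\ell=0$.

For (iii), $\omega_\ell\le C\ell^s$ by Lemma 1(ii), or by $K_\ell(e)\le\|e\|$ when $s=0$. Take $\ell=n^{-1/(2s+4+d_{\rm e})}$. Then $\ell^4\le\lambda$ for large $n$, and $n\ell^{2d_{\rm e}}\to\infty$ because $d_{\rm e}<4$. Both error terms have the stated order. □

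*Proof of Corollary 3.* Let $b=n^{-1/d}$ be the mesh width, and let $Ik$ equal $k(x_i)$ on the grid cube centered at $x_i$. Then $\langle Oh,Ok\rangle=\langle Ih,Ik\rangle$. For $b\le\ell$, the Sobolev and Poincaré inequalities on each cube give

$$\|k-Ik\|\le C\big(b\|\nabla k\|+b^2\|\nabla^2k\|\big)\le C(b/\ell)\|k\|_\ell .$$

The last step uses $\|\nabla k\|^2\le C\|k\|\,\|k\|_{H^2}$. Hence $\delta_\ell\le Cb/\ell$.

Take $\ell=c/\Lambda$ with $c$ small. Then $\ell^4\le\min(1,\lambda)$, and Lemma 1(ii) with $s=1$ gives $\omega_\ell=0$. The condition $n\ge C\Lambda^d$ ensures $\delta_\ell\le\theta$. The first bound in Eq. 19 also holds for fixed points, so Markov's inequality and Theorem 2(a) finish the proof. □

## D LIMITATIONS

Our hypotheses differ from those of the local theorem. We drop its conditions on the parameterization, but we use a quadratic data loss and the operator structure of Assumptions 1 and 2. We also require observations that cover the domain at some finite resolution. Extrapolation from a subdomain, hyperbolic equations, and discontinuous leading coefficients are not covered. For Burgers and Fisher–KPP equations, the results hold on balls of any radius, and the admissible weight depends on that radius.

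The threshold $1/\Gamma$ is exact as a guarantee over all convex families in an operator class. An individual family may tolerate larger weights, and the borderline case $\lambda\Gamma=1$ is not settled here. All results concern function space with exact residual norms and exact profiles. A neural parameterization or finite collocation may introduce further stationary points.
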